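# On the Size of the Sum-Product Algorithm Messages Needed to Approach the Global Minimum of the Bethe Free Energy Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When the local functions of a factor graph may vanish, the global minimum of the Bethe free energy function can be linked to the sum-product algorithm (SPA) by two limits. One lets the messages degenerate, as in a theorem of Huang and Vontobel. The other replaces the zeros by $\delta$ and lets $\delta\downarrow0$. We determine how far these limits must be taken in the worst case.

We construct $\{0,1\}$-valued factor graphs with $4n$ binary edges and degree at most eight whose Bethe free energy function has a single local minimum. Messages whose node and edge beliefs are within $1/128$ of this minimum need log-likelihood ratios of order $2^n$, and the second limit needs a doubly exponentially small $\delta$. Started from uniform messages, the parallel SPA has node beliefs that converge to the minimum, but it takes $\Theta(4^n)$ iterations to reach a small fixed accuracy.

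For general factor graphs, a linear program gives the exact growth rate of the messages as the error tends to zero. This rate is at most exponential in the number of edges when degrees and alphabets are bounded. Finally, consider binary factor graphs with non-zero values in $[1,2]$ and supports in a finite family that includes the unary and disequality constraints. We show that a polynomial $\log(1/\delta)$ always suffices to preserve the Bethe partition function within a factor of two if and only if the constraints are all delta-matroids or all bijunctive.

## I. Introduction

We work with standard normal factor graphs (S-NFGs), in which variables sit on edges and local functions are non-negative. For strictly positive local functions, Yedidia *et al.* [2] showed that every local minimum of the Bethe free energy function comes from an SPA fixed point. Zeros are more delicate, and they have been handled in two ways.

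1) *Softening.* Each zero is replaced by a small $\delta>0$, which is then sent to zero. See [2], [3], and [1, Section IV].
2) *Degenerating messages.* Huang and Vontobel [1, Theorems 57 and 61] delete the edge symbols that a suitable global minimizer does not use. On the remaining graph they find a sequence of messages whose beliefs tend to this minimizer and which satisfy the SPA fixed-point equations in the limit.

These general results come without a rate. In the single-cycle examples of [1, Section IV], both limits are mild. Log-likelihood ratios of order $\log(1/\varepsilon)$ give accuracy $\varepsilon$, and softening changes the Bethe partition function by $O(\sqrt\delta)$. One might therefore hope for a version of [1, Theorem 61] with log-likelihood ratios polynomial in the size of the graph. We show that no such version exists.

Positive results are known for special models. The SPA finds the global minimum for permanents [4] and cycle codes [5], and it does so quickly for ferromagnetic Ising models when suitably initialized [6]. Shin [7] computes approximate fixed points of sparse binary models in polynomial time.

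The closest lower bounds that we know concern the dual variables of maximum-entropy programs. Straszak and Vishnoi [8] gave a superpolynomial bound. Franks and Reibenbach [9] proved the bound $\Omega(2^{n/3}\log(1/\varepsilon))$ for scaling $n\times n\times n$ arrays, when the objective value is required within $\varepsilon\le\exp(-Cn^2\log n)$. Our accuracy refers to the beliefs, so the statements are not directly comparable. Our bound already applies at constant accuracy, and it yields a bound on the running time of the SPA itself.

Repeated doubling in local relaxations is a familiar device [10], [11]. The idea of obtaining fan-out from a relation that is not a delta-matroid is due to Feder [12].

### A. Outline of Results

1) We construct a family $\mathsf N_n$ in which the modification of [1] deletes nothing (Section III). Its Bethe free energy function has one local minimum and is convex after the node beliefs are optimized out.
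   a) For $\varepsilon\le1/128$, messages with $\varepsilon$-accurate node and edge beliefs have a log-likelihood ratio of at least $(2^n-1)\log\frac1{64\varepsilon}$. The factor $2^n-1$ is exact (Theorem 6).
   b) No SPA fixed point of a softened version is $\varepsilon$-accurate unless $\delta\le(64\varepsilon)^{2^n-1}$ (Corollary 7).
   c) From initial log-likelihood ratios of polynomial size, the SPA needs $\Omega(2^n)$ rounds to become $\varepsilon$-accurate, under every schedule and damping (Corollary 8). From uniform messages, the node beliefs of the parallel SPA converge, and they first reach a small fixed accuracy after $\Theta(4^n)$ iterations (Theorem 9).
2) For every S-NFG and every local minimizer, the least size of $\varepsilon$-accurate messages on the modified graph is $(\kappa+o(1))\log(1/\varepsilon)$ as $\varepsilon\downarrow0$, where $\kappa$ is the value of a linear program (Theorem 14). For bounded degrees and alphabets, $\kappa$ is at most exponential in the number of edges. So the example is optimal up to the base of the exponential.
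3) We classify the finite families of binary constraints that contain the unary and disequality constraints, with non-zero values in $[1,2]$ (Theorem 16). On graphs with $m$ edges, the worst-case $\log(1/\delta)$ needed to preserve the Bethe partition function within a factor of two is polynomial for two classes of families and $2^{\Theta(m)}$ for all others.

Section II fixes the setting. Sections III, IV, and V treat the three items in turn. The longer proofs are in the appendices.

### B. Basic Notations and Definitions

Logarithms are natural, $0\log0\triangleq0$, and $(a)_+\triangleq\max(a,0)$. We write $H$ for the entropy of a probability mass function (PMF) and $h$ for the binary entropy function. Inequalities between vectors hold componentwise.

## II. S-NFGs and Their Messages

**Definition 1.** An S-NFG $\mathsf N$ has a finite set $\mathcal F$ of non-isolated nodes and a finite set $\mathcal E$ of edges. Each edge $e=(f,f')$ joins two distinct nodes and has a finite alphabet $\mathcal X_e$. Parallel edges are allowed. We write $\partial f$ for the edges at $f$ and $\Delta$ for the maximum degree.

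1) Node $f$ carries a function $f:\prod_{e\in\partial f}\mathcal X_e\to\mathbb R_{\ge0}$ with support $\mathcal X_f$. As in [1], we assume that $Z(\mathsf N)\triangleq\sum_{\boldsymbol x}\prod_ff(\boldsymbol x_f)$ is positive.
2) The local marginal polytope $\mathcal B(\mathsf N)$ consists of the families $\boldsymbol\beta=(\beta_f)_f$ of PMFs on the sets $\mathcal X_f$ whose marginals satisfy $\beta_{f,e}=\beta_{f',e}$ on every edge $e=(f,f')$. The common marginal is called $\beta_e$.
3) The Bethe free energy function and the Bethe partition function are
$$F_{\mathrm B}(\boldsymbol\beta)\triangleq\sum_f\sum_{\boldsymbol x_f\in\mathcal X_f}\beta_f(\boldsymbol x_f)\log\frac{\beta_f(\boldsymbol x_f)}{f(\boldsymbol x_f)}+\sum_eH(\beta_e),\qquad Z_{\mathrm B}(\mathsf N)\triangleq\exp\Big(-\min_{\mathcal B(\mathsf N)}F_{\mathrm B}\Big).$$

**Definition 2.** A collection of messages $\boldsymbol\mu$ consists of functions $\mu_{e\to f}:\mathcal X_e\to\mathbb R_{>0}$ for $e\in\partial f$.

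1) Its beliefs are the PMFs $b_f\propto f\cdot\prod_{e\in\partial f}\mu_{e\to f}$ and $b_e\propto\mu_{e\to f}\cdot\mu_{e\to f'}$.
2) Its *size* is $\|\boldsymbol\mu\|\triangleq\max_{e,f,x,y}\log\big(\mu_{e\to f}(x)/\mu_{e\to f}(y)\big)$.
3) It is *$\varepsilon$-accurate* for $\boldsymbol\beta$ if all entries of all $b_f-\beta_f$ and all $b_e-\beta_e$ have absolute value at most $\varepsilon$.
4) For $e=(f,f')$, the SPA update replaces $\mu_{e\to f'}(x)$, up to normalization, by
$$\sum_{\boldsymbol x_f:\,x_e=x}f(\boldsymbol x_f)\prod_{e'\in\partial f\setminus\{e\}}\mu_{e'\to f}(x_{e'})\ \propto\ \frac{b_{f,e}(x)}{\mu_{e\to f}(x)}\ \propto\ \mu_{e\to f'}(x)\,\frac{b_{f,e}(x)}{b_e(x)}.\tag{1}$$

**Definition 3.** We use two modifications of $\mathsf N$.

1) For $0<\delta\le1$, the *softened* graph $\mathsf N^{[\delta]}$ has every zero of every local function replaced by $\delta$.
2) For a local minimizer $\boldsymbol\beta^*$ of $F_{\mathrm B}$, the *pruned* graph $\mathsf N'$ has every alphabet restricted to the support of $\beta_e^*$. We allow $Z(\mathsf N')=0$. In any case, $\boldsymbol\beta^*\in\mathcal B(\mathsf N')$.

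In these terms, [1, Theorems 57 and 61] provide a global minimizer that has $\varepsilon$-accurate messages on $\mathsf N'$ for every $\varepsilon>0$. By (1), such messages satisfy the fixed-point equations of $\mathsf N'$ up to factors that tend to one as $\varepsilon\downarrow0$.

## III. The Analysis of a Layered S-NFG Example

### A. The S-NFG and Its Bethe Free Energy Function

In [1, Example 32], one local configuration has positive weight but has probability zero throughout the local marginal polytope. We call such a configuration a *ghost*. The Bethe free energy function does not depend on ghosts, yet the messages have to suppress them. We arrange ghosts in layers so that suppressing them in one layer doubles the effort needed in the next.

**Example 4.** Fix $n,M\ge1$. The S-NFG $\mathsf N_n$ has layers $V_0,\dots,V_n$ of $M$ nodes each. For $1\le i\le n$, an arbitrary 4-regular bipartite multigraph with edge set $\mathcal E_i$ joins $V_{i-1}$ to $V_i$. All alphabets are $\{0,1\}$.

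At a node of $V_i$, let $u$ and $v$ count the ones on its edges in $\mathcal E_i$ and $\mathcal E_{i+1}$, respectively. The local function equals one on the following configurations and zero elsewhere.

| layer | regular configurations | ghost configurations |
|---|---|---|
| $V_0$ | $v=1$ | $v=2$ |
| $V_i$, $0<i<n$ | $(u,v)=(1,1)$ | $(u,v)=(3,2)$ |
| $V_n$ | $u=1$ | none |

Every $\mathcal E_i$ contains a perfect matching, so $Z(\mathsf N_n)>0$. For $M=1$, the graph is a path with quadrupled edges and has $4n$ edges. All numbered results of this section hold for every $M$, so they do not depend on the presence of short cycles.

Let $\boldsymbol\beta^*$ be uniform on the regular configurations at every node. Thus $\beta_e^*(1)=1/4$ for all $e$.

**Proposition 5.** *The S-NFG $\mathsf N_n$ has the following properties.*

1) *Every element of $\mathcal B(\mathsf N_n)$ vanishes on the ghost configurations.*
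2) *The minimum of $F_{\mathrm B}$ for given edge marginals is a convex function of these marginals.*
3) *The only local minimizer of $F_{\mathrm B}$ is $\boldsymbol\beta^*$. In particular, pruning leaves $\mathsf N_n$ unchanged.*

*Proof.* See Appendix A. ∎

Setting the ghost values to zero therefore changes neither $\mathcal B(\mathsf N_n)$ nor $F_{\mathrm B}$. On the resulting graph, start from uniform messages and update those directed towards higher layers once. All beliefs are then exactly $\boldsymbol\beta^*$. So the difficulties below cannot be detected from the Bethe free energy function.

### B. The Size of Accurate Messages

The *log-ratio* of a binary message is $\log(\mu(1)/\mu(0))$. Call $\boldsymbol\mu$ *symmetric* if there are reals $p_i,q_i$ such that, on $\mathcal E_i$, all messages towards $V_i$ have log-ratio $p_i$ and all messages towards $V_{i-1}$ have log-ratio $-q_i-\log3$.

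An inner node has 16 regular and 24 ghost configurations. A node of $V_0$ has 4 and 6. For symmetric messages, the belief at a node of $V_i$ is therefore a mixture of $\beta^*_f$ and the uniform PMF on the ghosts. The weight $g_i$ of the latter satisfies
$$\frac{g_i}{1-g_i}=\frac12\exp(2p_i-q_{i+1})\quad(0\le i<n),\qquad p_0\triangleq0,\qquad g_n=0.\tag{2}$$

**Theorem 6.** *Let $0<\varepsilon\le1/128$. Every collection of messages on $\mathsf N_n$ that is $\varepsilon$-accurate for $\boldsymbol\beta^*$ satisfies*
$$\|\boldsymbol\mu\|\ge(2^n-1)\log\frac1{64\varepsilon}.\tag{3}$$
*The same bound holds if the zeros of the local functions are replaced by arbitrary non-negative numbers. Conversely, $\mathsf N_n$ has $\varepsilon$-accurate messages of size $(2^n-1)\log(1/\varepsilon)+\log3$.*

*Proof.* Let $A_i$ be the average log-ratio of the messages on $\mathcal E_i$ towards $V_i$. Let $C_i$ be the corresponding average towards $V_{i-1}$, and put $A_0\triangleq0$.

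At a node $f\in V_i$ with $i<n$, take the mean of $\log b_f$ over the ghost configurations and subtract its mean over the regular ones. An edge of $\mathcal E_i$ equals one in $3/4$ of the former and $1/4$ of the latter. For an edge of $\mathcal E_{i+1}$, the fractions are $1/2$ and $1/4$. Averaged over $V_i$, the difference is therefore $2A_i+C_{i+1}$. Accuracy of the node beliefs gives
$$2A_i+C_{i+1}\le\log\frac{\varepsilon}{1/16-\varepsilon}\le\log\frac{128\,\varepsilon}{7}.$$
Accuracy of the edge beliefs gives
$$A_{i+1}+C_{i+1}\ge\log\frac{1/4-\varepsilon}{3/4+\varepsilon}\ge\log\frac{31}{97}.$$
Since $\frac7{128}\cdot\frac{31}{97}>\frac1{64}$, we obtain $A_{i+1}\ge2A_i+\log\frac1{64\varepsilon}$. Induction and $\|\boldsymbol\mu\|\ge A_n$ prove (3). The argument used the values of $f$ only on regular and ghost configurations.

For the converse, take symmetric messages with $p_i=q_i=(2^i-1)\log(1/\varepsilon)$. The edge beliefs are exact, and (2) gives $g_i\le\varepsilon/2$. ∎

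For instance, take $M=1$, $n=11$, and $\varepsilon=1/128$. The graph has 44 edges, and some normalized message must have an entry of at most $2^{-2047}$. This is below the range of double-precision arithmetic.

**Corollary 7.** *Replace each zero of $\mathsf N_n$ by a number in $[\delta,1]$, where $\delta>0$, and let $0<\varepsilon\le1/128$. If the new graph has an SPA fixed point that is $\varepsilon$-accurate for $\boldsymbol\beta^*$, then $\delta\le(64\varepsilon)^{2^n-1}$.*

*Proof.* All function values lie in $[\delta,1]$, so by (1) every fixed point has size at most $\log(1/\delta)$. Apply (3). ∎

By the result of [2] recalled in the introduction, the same restriction on $\delta$ holds if some local minimizer for the new graph has node and edge marginals within $\varepsilon$ of $\boldsymbol\beta^*$. The true marginals are much less sensitive. For $M=1$ they equal $\boldsymbol\beta^*$, and passing to $\mathsf N_n^{[\delta]}$ changes them by at most $16^n\delta/Z(\mathsf N_n)=4^n\delta$.

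### C. The Number of SPA Iterations

In a *round*, any set of messages is updated simultaneously. Each new log-ratio may be any number between the old one and the one given by (1). This covers all schedules, as well as arithmetic and geometric damping.

**Corollary 8.** *Let $0<\varepsilon\le1/128$. If $t$ rounds on $\mathsf N_n$ lead from $\boldsymbol\mu^{(0)}$ to messages that are $\varepsilon$-accurate for $\boldsymbol\beta^*$, then*
$$t\log3\ge(2^n-1)\log\frac1{64\varepsilon}-\|\boldsymbol\mu^{(0)}\|.$$

*Proof.* Fix a node $f$ and an edge $e\in\partial f\cap\mathcal E_i$. Let $S_j$ be the $j$-th elementary symmetric polynomial in the incoming ratios $\mu(1)/\mu(0)$ on the other three edges of $\partial f\cap\mathcal E_i$.

The function $f$ depends on these four edges only through their number $j$ of ones, and it vanishes unless $j\in\{1,2,3\}$. So the outgoing ratio on $e$ is $\sum_{j=1}^3c_jS_{j-1}/\sum_{j=1}^3c_jS_j$ for some $c_j\ge0$, not all zero. Moreover,
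$$\tfrac{4-j}{j}\exp(-\|\boldsymbol\mu\|)\le S_j/S_{j-1}\le\tfrac{4-j}{j}\exp(\|\boldsymbol\mu\|).$$
Hence one round increases the size by at most $\log3$. Apply (3). ∎

Corollary 8 leaves open whether the SPA converges at all. For the standard version we prove convergence and find the exact order of the running time.

**Theorem 9.** *Run the SPA on $\mathsf N_n$ from uniform messages, updating all messages in parallel without damping.*

1) *At every time $t\le4^{n-2}$, the belief of each node of $V_0$ gives the ghosts probability greater than $1/4$.*
2) *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $n$ and $M$, such that all node beliefs are within $\varepsilon$ of $\boldsymbol\beta^*$ at some time $t\le C_\varepsilon4^n$.*
3) *The node beliefs converge to $\boldsymbol\beta^*$.*

*Proof.* See Appendix B. ∎

The theorem is stated for node beliefs because, under this schedule, the edge beliefs oscillate with period two even when the ghosts are removed.

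## IV. The Analysis of General S-NFGs

Our upper bounds depend on the cost of making an almost consistent family of PMFs consistent. This cost is a Hoffman constant [13].

**Definition 10.** Call one symbol of each alphabet $0$, and put $m\triangleq\sum_e(|\mathcal X_e|-1)$. For binary alphabets, $m=|\mathcal E|$. For any family $\boldsymbol\beta$ of PMFs on the sets $\mathcal X_f$, define $r(\boldsymbol\beta)\in\mathbb R^m$ by
$$r_{e,x}\triangleq\beta_{f,e}(x)-\beta_{f',e}(x),\qquad e=(f,f'),\ x\ne0.$$
The *repair constant* $K(\mathsf N)$ is the least $K\ge0$ such that every such $\boldsymbol\beta$ is within $\ell_1$-distance $K\|r(\boldsymbol\beta)\|_1$ of $\mathcal B(\mathsf N)$.

**Definition 11.** Let $R\subseteq\{0,1\}^k$ be non-empty. We identify binary vectors with sets of coordinates and write $\oplus$ for the symmetric difference.

1) $R$ is a *delta-matroid* if for all $v,w\in R$ and $a\in v\oplus w$ there is $b\in v\oplus w$, possibly equal to $a$, with $v\oplus\{a,b\}\in R$.
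2) $R$ is *bijunctive* if it is the solution set of a conjunction of clauses with at most two literals each.

Both properties are preserved when a coordinate is complemented, or is fixed to a value that occurs.

**Proposition 12.** *Suppose only that $\mathcal B(\mathsf N)\ne\emptyset$.*

1) *In general, $K(\mathsf N)\le2m(2\Delta)^{m/2}$.*
2) *If all alphabets have at most two symbols and all supports are delta-matroids, then $K(\mathsf N)\le2m$.*
3) *If all alphabets are binary, all supports are bijunctive, and $Z(\mathsf N)>0$, then $K(\mathsf N)\le C_\Delta m^3$, where $C_\Delta$ depends only on $\Delta$.*

*Proof.* See Appendix C. ∎

**Definition 13.** Let $\boldsymbol\beta^*$ be a local minimizer of $F_{\mathrm B}$, with pruned graph $\mathsf N'$. Let $T_f$ be the support of $\beta_f^*$, and let $G_f$ be the rest of the support of $f$ in $\mathsf N'$.

Consider real functions $d_{e,f}$ on the pruned alphabets with $d_{e,f}=-d_{e,f'}$ for $e=(f,f')$. Put $D_f(\boldsymbol x_f)\triangleq\sum_{e\in\partial f}d_{e,f}(x_e)$. We call $d$ *admissible* if every $D_f$ is constant on $T_f$ and is smaller than this constant by at least one on $G_f$. Define
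$$\kappa\triangleq\min_{d\text{ admissible}}\ \max_{e,f,x,y}\big(d_{e,f}(x)-d_{e,f}(y)\big).$$

**Theorem 14.** *Let $\boldsymbol\beta^*$ be a local minimizer of $F_{\mathrm B}$ for an S-NFG $\mathsf N$. Let $S(\varepsilon)$ be the infimum of the sizes of the messages on $\mathsf N'$ that are $\varepsilon$-accurate for $\boldsymbol\beta^*$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{S(\varepsilon)}{\log(1/\varepsilon)}=\kappa\le K(\mathsf N')\le2m(2\Delta)^{m/2}.$$
*If $\mathsf N$ is binary and its supports are delta-matroids, then $\kappa\le2m$.*

*Proof.* See Appendix D. ∎

The proof replaces the three nested limits of [1] by a single ray of log-messages, in the way that boundary points of exponential families are usually reached [14]. For $\mathsf N_n$ with $M=1$, Theorem 6 gives $\kappa=2^{m/4}-1$. The worst-case value of $\kappa$ is thus $2^{\Theta(m)}$ for every fixed degree bound $\Delta\ge8$.

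## V. The Analysis of Softened Binary S-NFGs

We now ask which constraints can force a doubly exponentially small $\delta$. Here we require only that the Bethe partition function be approximately preserved. Note that $Z_{\mathrm B}$ is non-decreasing in each value of each local function.

**Definition 15.** Let $\Gamma$ be a finite set of non-empty Boolean relations. We assume that it contains the unary relations $\{0\}$, $\{1\}$, $\{0,1\}$ and the disequality relation $\{01,10\}$. Put
$$L(\mathsf N)\triangleq\inf\big\{\log(1/\delta)\ :\ 0<\delta\le1,\ Z_{\mathrm B}(\mathsf N^{[\delta]})\le2Z_{\mathrm B}(\mathsf N)\big\}.$$
Let $L_\Gamma(m)$ be the supremum of $L(\mathsf N)$ over the binary S-NFGs with at most $m$ edges, $Z(\mathsf N)>0$, supports in $\Gamma$, and non-zero values in $[1,2]$.

For the true partition function, the analogous quantity is $O(m)$ for every $\Gamma$. Indeed, $Z(\mathsf N)\ge1$ and $Z(\mathsf N^{[\delta]})\le Z(\mathsf N)+8^m\delta$.

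**Theorem 16.** *For $\Gamma$ as in Definition 15, the following hold as $m\to\infty$, with constants depending on $\Gamma$.*

1) *If all relations in $\Gamma$ are delta-matroids, then $L_\Gamma(m)=O(m\log m)$.*
2) *If all relations in $\Gamma$ are bijunctive, then $L_\Gamma(m)=O(m^3\log m)$.*
3) *In every other case, $L_\Gamma(m)=2^{\Theta(m)}$.*

*Proof.* See Appendix E. ∎

**Remark 17.** Exactly-one constraints and parity checks are delta-matroids. So the first case covers the constraints of permanents and cycle codes, the two well-behaved families from [4] and [5]. The second case covers the constraints of bounded-degree binary pairwise models.

The ternary equality constraint is not a delta-matroid, and the ternary parity check is not bijunctive. Every $\Gamma$ containing these two building blocks of low-density parity-check codes falls under the third case.

## VI. Conclusion

The limit in [1, Theorem 61] has an exact rate. For bounded degrees and alphabets, the worst-case rate is exponential in the size of the graph. This occurs for $\{0,1\}$-valued local functions and a Bethe free energy function with a single local minimum, and it makes a convergent run of the SPA exponentially slow. The lower bounds concern messages, softening, and the SPA. They do not say that minimizing $F_{\mathrm B}$ by other means is hard on these graphs.

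For the softening limit, Theorem 16 identifies the families in Definition 15 that avoid the exponential cost. We have not obtained the corresponding classification for $\kappa$, or for larger alphabets.

## Appendix A: Proof of Proposition 5

Let $\boldsymbol\beta\in\mathcal B(\mathsf N_n)$, and let $\gamma_i$ be its ghost probability averaged over $V_i$. The expected number of ones on $\mathcal E_i$ is $M(1+\gamma_{i-1})$ when counted from $V_{i-1}$ and $M(1+2\gamma_i)$ when counted from $V_i$. Hence $\gamma_{i-1}=2\gamma_i$. Since $\gamma_n=0$, the first claim follows.

Put $\pi_e\triangleq\beta_e(1)$. The possible vectors $\boldsymbol\pi$ are those that form a fractional perfect matching on every $\mathcal E_i$. At an inner node, $\beta_f$ is the joint law of one chosen edge on each side. Let $I_f$ be the mutual information of the two choices. Then
$$F_{\mathrm B}(\boldsymbol\beta)=\Phi(\boldsymbol\pi)+\sum_{f\text{ inner}}I_f,\qquad\Phi(\boldsymbol\pi)\triangleq\sum_e\phi(\pi_e),\qquad\phi(s)\triangleq s\log s-(1-s)\log(1-s).$$
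For given $\boldsymbol\pi$, the minimum is $\Phi(\boldsymbol\pi)$, and it is attained only by product laws.

By [4, Theorem 20], the function $\sum_k\phi(s_k)$ is convex on every probability simplex. Grouping the edges by their endpoint in the lower layer proves the second claim.

The point $\boldsymbol\pi\equiv1/4$ is stationary on each of these simplices, and $\phi''(1/4)>0$. It is thus a strict local minimizer of $\Phi$ and, by convexity, the only local minimizer.

Finally, let $\boldsymbol\beta$ be a local minimizer of $F_{\mathrm B}$. For fixed $\boldsymbol\pi$, the function $F_{\mathrm B}$ is convex, so $\boldsymbol\beta$ consists of product laws. These depend continuously on $\boldsymbol\pi$, so $\boldsymbol\pi$ locally minimizes $\Phi$. Hence $\boldsymbol\beta=\boldsymbol\beta^*$. ∎

## Appendix B: Proof of Theorem 9

**The recursion.** The messages stay symmetric, with state $z=(p_i,q_i)_{i=1}^n$. Initially, $p_i=0$ and $q_i=-\log3$. At a node of $V_i$, an edge of $\mathcal E_i$ equals one with belief $(1+2g_i)/4$, and an edge of $\mathcal E_{i+1}$ with belief $(1+g_i)/4$. By (1), one iteration is the map $T$ given by
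$$p_i'=q_i+\Psi(g_{i-1}),\qquad q_i'=p_i-\Psi(2g_i),\qquad\Psi(g)\triangleq\log\frac{3(1+g)}{3-g},\tag{4}$$
with $g_i$ as in (2). We have
$$g\le\Psi(g)\le\tfrac43g\quad(0\le g\le2),\qquad\Psi(2g)\le2\Psi(g)\quad(0\le g\le1).\tag{5}$$
The first pair of inequalities follows from $\Psi'(g)=4/((1+g)(3-g))$. The last inequality follows from
$$3(1+g)^2(3-2g)-(1+2g)(3-g)^2=8g^2(1-g).$$

**Monotonicity.** The derivatives of $\Psi(g_i)$ and $\Psi(2g_i)$ with respect to $2p_i-q_{i+1}$ are
$$a_i=\frac{4g_i(1-g_i)}{(1+g_i)(3-g_i)}\le\frac13,\qquad c_i=\frac{8g_i(1-g_i)}{3+4g_i(1-g_i)}\le\frac12.$$
The only possibly non-zero entries of the Jacobian $J$ of $T$ are
$$\frac{\partial p_i'}{\partial q_i}=1-a_{i-1},\quad\frac{\partial p_i'}{\partial p_{i-1}}=2a_{i-1}\ \ (i>1),\quad\frac{\partial q_i'}{\partial p_i}=1-2c_i,\quad\frac{\partial q_i'}{\partial q_{i+1}}=c_i\ \ (i<n).$$
Let $\omega$ be the vector whose two coordinates of index $i$ equal $2^i$. Then $J\ge0$ and $J\omega\le\omega$. Therefore $T$ preserves order and satisfies $T(z+s\omega)\le T(z)+s\omega$ for $s\ge0$. It is also non-expansive in the norm
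$$\|z\|_\omega\triangleq\max_i2^{-i}\max(|p_i|,|q_i|).$$

**Item 1.** Define $\bar z$ by
$$\bar q_1=0,\qquad\bar p_i=\bar q_i+\Psi(2^{1-i}),\qquad\bar q_{i+1}=2\bar p_i+\log\frac{2^i-1}2.$$
The recursion starts with $\bar p_1=\log3$ and $\bar q_2=\log(9/2)$, and all later terms are positive. So $\bar z\ge0\ge z(0)$.

At $\bar z$ we have $g_0\le1$ and $g_i=2^{-i}$ for $1\le i<n$. By (4), the only coordinate of $\bar z$ that $T$ increases is $\bar q_n$, and the increase is $\Psi(2^{1-n})$. Thus $T(\bar z)\le\bar z+\frac83\,4^{-n}\omega$. By induction,
$$z(t)\le\bar z+\tfrac83\,t\,4^{-n}\omega.$$
For $t\le4^{n-2}$, this gives $q_1(t)\le1/3$. Then $g_0/(1-g_0)\ge\frac12\exp(-1/3)>1/3$, and so $g_0>1/4$.

**Item 2.** For $0<\eta\le1/2$, let $z^\eta$ be the point with $g_i=2^{-i}\eta$ for $0\le i<n$ and $p_i=q_i+\Psi(g_{i-1})$ for $1\le i\le n$. It is obtained recursively from
$$q_{i+1}=2p_i-\log\frac{2g_i}{1-g_i}.$$
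The logarithm has absolute value at most $\log(1/\eta)+i+2$, and $\Psi(g_i)\le1$. Therefore
$$\|z^\eta\|_\omega\le\sum_{i\ge0}2^{-i-1}\big(\log(1/\eta)+i+3\big)=\log(1/\eta)+4.$$
The map $T$ changes only the coordinate $q_n$ of $z^\eta$, and $\|T(z^\eta)-z^\eta\|_\omega\le\frac83\eta4^{-n}$. Non-expansiveness gives
$$\|z(t)-z^\eta\|_\omega\le\|z(0)-z^\eta\|_\omega+\tfrac83\,t\eta4^{-n}.$$
Choosing $\eta=1/(2+t4^{-n})$ and using $\|z(0)\|_\omega\le1$, we obtain
$$\|z(t)\|_\omega\le2\log(2+t4^{-n})+12.\tag{6}$$

Put $G(t)\triangleq\sum_ig_i(t)$ and $\Lambda(z)\triangleq\sum_i(2^i-1)(p_i+q_i)$. The function $\Lambda$ is linear, and $|\Lambda(z)|\le3\cdot4^n\|z\|_\omega$. By (4), (5), and $g_n=0$,
$$\Lambda(z(t+1))-\Lambda(z(t))\ge\sum_{i=1}^n(2^i-1)\big(\Psi(g_{i-1})-2\Psi(g_i)\big)=\sum_{i=0}^{n-1}\Psi(g_i)\ge G(t).\tag{7}$$
Summing over time and using (6) yields
$$\frac1t\sum_{s<t}G(s)\le\frac{6\log(2+t4^{-n})+39}{t4^{-n}}.\tag{8}$$
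For a sufficiently large integer $C_\varepsilon$ and $t=C_\varepsilon4^n$, the right-hand side is at most $\varepsilon$. At some earlier time, all $g_i$ are then at most $\varepsilon$.

**Item 3.** The quantity $D(t)\triangleq\|z(t+2)-z(t)\|_\omega$ is non-increasing in $t$. Applying (4) twice gives $D(t)\le3\big(G(t)+G(t+1)\big)$. By (8), its time averages tend to zero, so $D(t)\to0$. By (7),
$$G(t)\le\Lambda(z(t+2))-\Lambda(z(t))\le3\cdot4^nD(t)\to0.\qquad∎$$

## Appendix C: Proof of Proposition 12

The first lemma collects standard facts about basic solutions. Its second part is the half-integrality of bidirected incidence matrices; see, e.g., [15].

**Lemma 18.** *Let $A$ have $m$ rows, entries in $\{0,\pm1\}$, and at most $k$ non-zero entries per column. If $\alpha\ge0$ and $A\alpha=y$, then there is an $\alpha'$ with $0\le\alpha'\le\alpha$, $A\alpha'=y$, and $\|\alpha'\|_1\le mk^{m/2}\|y\|_1$. If $k=2$, one can achieve $\|\alpha'\|_1\le m\|y\|_1$.*

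*Proof.* Write $\alpha$ as a convex combination $\alpha'$ of vertices of $\{x\ge0:Ax=y\}$ plus a non-negative vector in the kernel of $A$. A vertex has at most $m$ non-zero entries. They are obtained by applying $B^{-1}$ to a subvector of $y$, where $B$ is a non-singular square submatrix of $A$. By Cramer's rule and Hadamard's inequality, the entries of $B^{-1}$ have absolute value at most $k^{m/2}$.

For $k=2$, view the rows of $B$ as vertices and its columns as edges or half-edges. Each component has as many columns as rows. It is therefore either a tree with one half-edge or a graph with exactly one cycle. To solve $Bx=y'$ for a unit vector $y'$, send $\pm1$ along a path to the half-edge or the cycle. In the second case, non-singularity forces the values $\pm1/2$ on the cycle. So all entries of $B^{-1}$ have absolute value at most one. ∎

Let $\boldsymbol\beta$ be given, write $r=r(\boldsymbol\beta)$, and fix $\boldsymbol\beta^0\in\mathcal B(\mathsf N)$. A *move* $(f,v,w)$ transfers probability from $v\in\mathcal X_f$ to $w\in\mathcal X_f$. Per unit transferred, it changes $r$ by a $\{0,\pm1\}$-vector with at most $2\Delta$ non-zero entries. These vectors will be the columns of $A$.

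**Item 1.** The amounts $\alpha_{f,v,w}=\beta_f(v)\beta^0_f(w)$ turn $\boldsymbol\beta$ into $\boldsymbol\beta^0$, so $A\alpha=-r$. Any smaller non-negative amounts can also be transferred. The amounts $\alpha'$ from Lemma 18 lead to a point of $\mathcal B(\mathsf N)$ at distance at most $2\|\alpha'\|_1$.

**Item 2.** We use the Gelfand–Serganova theorem [16] in the following form: every edge of the convex hull of a delta-matroid joins two points at Hamming distance at most two.

Let $v,v'\in\mathcal X_f$, and consider the face of $\operatorname{conv}(\mathcal X_f)$ obtained by fixing the coordinates on which they agree. The vector $v'-v$ lies in the cone spanned by the edges of this face at $v$. Hence
$$v'-v=\sum_wc_w(v,v')\,(w-v),\qquad c_w(v,v')\ge0,$$
where $w$ ranges over elements of $\mathcal X_f$ in this face at distance one or two from $v$. No cancellation occurs in any coordinate, so $\sum_wc_w(v,v')\le\|v'-v\|_1\le\Delta$.

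Put $\alpha_{f,v,w}\triangleq\beta_f(v)\sum_{v'}\beta_f^0(v')c_w(v,v')$. Then $A\alpha=-r$, the columns used have at most two non-zero entries, and the total amount leaving $v$ is at most $\Delta\beta_f(v)$.

Take $\alpha'$ from Lemma 18 and transfer the amounts $\alpha'/\Delta$. This is feasible, moves $\boldsymbol\beta$ by at most $2m\|r\|_1/\Delta$, and multiplies $r$ by $1-1/\Delta$. Repeating the step gives, in the limit, a point of $\mathcal B(\mathsf N)$ at distance at most $2m\|r\|_1$.

**Item 3.** Since $Z(\mathsf N)>0$, we may relabel the symbols so that every $\mathcal X_f$ contains the zero vector. Each $\mathcal X_f$ is then defined by clauses of the forms $\neg a$, $\neg a\vee\neg b$, and $\neg a\vee b$. We call a clause of the last form an *arc* $a\to b$ of $f$. Write $\pi^f_a\triangleq\beta_{f,a}(1)$.

**Lemma 19.** *Let $t_a\ge0$, $a\in\partial f$, satisfy $t_a\ge t_b$ for all arcs $a\to b$ of $f$. Then some PMF on $\mathcal X_f$ has marginals $(\pi_a^f-t_a)_+$ and is within $\ell_1$-distance $2\Delta\max_at_a$ of $\beta_f$.*

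*Proof.* Call a set $U$ of coordinates *closed* if no arc of $f$ leaves it. Elements of $\mathcal X_f$ are closed, and so are unions of closed sets. If $v\in\mathcal X_f$ and $U$ is closed, then $v\cap U$ satisfies all clauses, so $v\cap U\in\mathcal X_f$.

Let $I$ be the set of $\tau\ge0$ for which some PMF on $\mathcal X_f$ within distance $2\Delta\tau$ of $\beta_f$ has marginals $(\pi_a^f-\min(t_a,\tau))_+$. The set $I$ contains $0$ and, by compactness, all its limit points. It suffices to show that $\tau\in I$ implies $\tau+s\in I$ for all small $s>0$.

Let $v_1,\dots,v_k$ be the support of a PMF that witnesses $\tau\in I$. Define the closed sets
$$U_0\triangleq\{a:t_a\le\tau\},\qquad U_j\triangleq U_{j-1}\cup v_j.$$
For each $j$, transfer probability $s$ from $v_j$ to $v_j\cap U_{j-1}$. A coordinate outside $U_0$ with positive marginal is lowered by exactly $s$, at the first $v_j$ that contains it. All other marginals are unchanged. At most $\Delta$ of the transfers are non-trivial, so the PMF moves by at most $2\Delta s$. ∎

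Put $\rho\triangleq\|r\|_1$. The arcs of all nodes form a directed graph with vertex set $\mathcal E$. We repair $\boldsymbol\beta$ in two steps.

*Step 1.* For an arc $a\to b$ of $f$, the probability of $\{x_a=0,\,x_b=1\}$ equals $\pi_b^f-\pi_a^f\ge0$. Around a simple directed cycle, these differences sum to at most $\rho$. So each of them is at most $\rho$ when the arc lies inside a strongly connected component.

For all such arcs, transfer this probability to the zero vector. At most $\Delta^2\rho$ is transferred at each node. Afterwards, $\pi_a^f=\pi_b^f$ along all these arcs, and the two marginals on any edge differ by at most $\rho'\triangleq(1+\Delta^2)\rho$. Hence, for each component $C$, all values $\pi_e^f$ with $e\in C$ lie within $m\rho'$ of their minimum $\pi_C$.

*Step 2.* Let $\ell(C)\le m-1$ be the length of a longest path starting at $C$ in the acyclic graph of components. For $e\in C\cap\partial f$, put
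$$t_e^f\triangleq\pi_e^f-\pi_C+\ell(C)m\rho'\ \in\ \big[\ell(C)m\rho',\,(\ell(C)+1)m\rho'\big].$$
Along an arc $a\to b$ of $f$ inside a component, $t_a^f=t_b^f$. Along any other arc, $\ell$ drops by at least one, so $t_a^f\ge t_b^f$.

Apply Lemma 19 at every node. The new marginal of $e\in C$ is $(\pi_C-\ell(C)m\rho')_+$ at both endpoints, so the new family lies in $\mathcal B(\mathsf N)$. There are at most $2m$ nodes, and the total distance is at most $2m(2\Delta^2\rho+2\Delta m^2\rho')$. ∎

## Appendix D: Proof of Theorem 14

We work on $\mathsf N'$. There, $\boldsymbol\beta^*$ is still a local minimizer, and all its edge marginals are strictly positive.

**Every $\boldsymbol\beta\in\mathcal B(\mathsf N')$ vanishes on the sets $G_f$.** Put $\sigma\triangleq\sum_f\beta_f(G_f)$. The edge entropies are differentiable at $\boldsymbol\beta^*$, so
$$F_{\mathrm B}\big((1-s)\boldsymbol\beta^*+s\boldsymbol\beta\big)=F_{\mathrm B}(\boldsymbol\beta^*)+\sigma s\log s+O(s)\qquad(s\downarrow0).$$
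Local minimality forces $\sigma=0$.

**An admissible $d$ exists, and $\kappa\le K\triangleq K(\mathsf N')$.** By the previous step and Definition 10, every family $\boldsymbol\beta$ of PMFs on the supports, consistent or not, satisfies
$$\sum_f\beta_f(G_f)\le\frac K2\|r(\boldsymbol\beta)\|_1.$$
The minimax theorem therefore gives a single vector $y$ with entries in $[-K/2,K/2]$ such that
$$\sum_f\beta_f(G_f)+\langle y,r(\boldsymbol\beta)\rangle\le0\quad\text{for all such }\boldsymbol\beta.$$
For $e=(f,f')$, set $d_{e,f}(0)=0$, $d_{e,f}(x)=y_{e,x}$ for $x\ne0$, and $d_{e,f'}=-d_{e,f}$. The left-hand side above is then the sum over $f$ of the $\beta_f$-expectations of $D_f+\mathbf 1_{G_f}$.

This sum vanishes at $\boldsymbol\beta^*$, which therefore maximizes it. So every element of $T_f$ maximizes $D_f+\mathbf 1_{G_f}$, and $d$ is admissible. Hence $\kappa\le K$. The remaining bounds on $\kappa$ follow from Proposition 12.

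**Upper bound on $S(\varepsilon)$.** Write each edge entropy as $H\big((\beta_{f,e}+\beta_{f',e})/2\big)$, as in [1]. Among families supported on the sets $T_f$, the point $\boldsymbol\beta^*$ has positive entries and locally minimizes a smooth function under linear equality constraints. Hence there are Lagrange multipliers $\lambda_{e,f}=-\lambda_{e,f'}$ with
$$\beta_f^*(\boldsymbol x_f)\propto f(\boldsymbol x_f)\prod_{e\in\partial f}\sqrt{\beta_e^*(x_e)}\,\exp\big(\lambda_{e,f}(x_e)\big),\qquad\boldsymbol x_f\in T_f.$$
For an optimal admissible $d$, take
$$\mu_{e\to f}\triangleq\sqrt{\beta_e^*}\,\exp(\lambda_{e,f}+s\,d_{e,f}).$$
The edge beliefs equal $\beta_e^*$. As $s\to\infty$, the node beliefs have error $O(\exp(-s))$, and the size is at most $\kappa s+O(1)$. Thus $S(\varepsilon)\le\kappa\log(1/\varepsilon)+O(1)$, where the constant depends on $\mathsf N$ and $\boldsymbol\beta^*$.

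**Lower bound on $S(\varepsilon)$.** Let $\kappa'\le\kappa$ be the lower limit of $S(\varepsilon)/\log(1/\varepsilon)$. Choose $\varepsilon_k\to0$ and $\varepsilon_k$-accurate messages $\boldsymbol\mu^{(k)}$ with $\|\boldsymbol\mu^{(k)}\|/\log(1/\varepsilon_k)\to\kappa'$. Scale each message to equal one at the symbol $0$ of its pruned alphabet. Along a subsequence, all the functions $\log\mu^{(k)}_{e\to f}/\log(1/\varepsilon_k)$ converge to limits $d_{e,f}$.

Ratios of edge beliefs have positive finite limits, so $d_{e,f}+d_{e,f'}=0$. The same holds for ratios of node beliefs within $T_f$, so $D_f$ is constant on $T_f$. For $v\in T_f$ and $w\in G_f$, we have $b_f(w)/b_f(v)=O(\varepsilon_k)$, so $D_f(w)\le D_f(v)-1$. Thus $d$ is admissible, and $\kappa\le\kappa'$. ∎

## Appendix E: Proof of Theorem 16

In this appendix, $\Delta$ is the largest arity in $\Gamma$, and $C$ denotes constants that depend only on $\Gamma$.

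### A. Upper Bounds

By Proposition 12, it suffices to prove
$$L(\mathsf N)\le C\,(K(\mathsf N)+1)\log(2m).\tag{9}$$
Let $F^{[\delta]}$ be the Bethe free energy function of $\mathsf N^{[\delta]}$. Let $\boldsymbol\beta\in\mathcal B(\mathsf N^{[\delta]})$, and let $\sigma$ be its total probability outside the original supports. Then
$$F^{[\delta]}(\boldsymbol\beta)=F^{[1]}(\boldsymbol\beta)+\sigma\log(1/\delta).$$
Transferring this probability into the supports moves $\boldsymbol\beta$ by $2\sigma$ and leaves $\|r\|_1\le\Delta\sigma$. So some $\boldsymbol\beta'\in\mathcal B(\mathsf N)$ satisfies $\|\boldsymbol\beta-\boldsymbol\beta'\|_1\le(2+\Delta K(\mathsf N))\sigma$.

For $x,y\in[0,1]$, $t=|x-y|$, and $\theta\ge1$, we have
$$|x\log x-y\log y|\le t\log(1/t)+t\le\theta t+\exp(-\theta).$$
Applying this to the $O(m)$ entropy terms, and using that the values of $\mathsf N^{[1]}$ lie in $[1,2]$, gives
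$$|F^{[1]}(\boldsymbol\beta)-F^{[1]}(\boldsymbol\beta')|\le C\theta\|\boldsymbol\beta-\boldsymbol\beta'\|_1+Cm\exp(-\theta).$$
Choose $\theta=O(\log(2m))$ so that the last term is at most $\log2$. Since $F^{[1]}(\boldsymbol\beta')=F_{\mathrm B}(\boldsymbol\beta')$, we obtain
$$F^{[\delta]}(\boldsymbol\beta)\ge-\log\big(2Z_{\mathrm B}(\mathsf N)\big)+\sigma\Big(\log(1/\delta)-C\theta\,\big(2+\Delta K(\mathsf N)\big)\Big).$$
This proves (9).

### B. Lower Bound

Suppose that $R_1\in\Gamma$ is not a delta-matroid and that $R_2\in\Gamma$ is not bijunctive. We build two gadgets. Each consists of one node carrying the indicator function of $R_1$ or $R_2$. Three of its edges are terminals, which may be complemented by disequality nodes. The other edges end in unary nodes that fix them or leave them free.

Summing out the interior of such a gadget does not change $Z_{\mathrm B}$. Indeed, the entropy of a unary node cancels that of its edge. Minimizing over the conditional law of this edge at the neighboring node then sums the edge out. Likewise, the entropy of a disequality node cancels that of one of its two edges. Both observations also apply to weighted unary and disequality nodes. We may therefore treat each gadget as a ternary node with integer values between $0$ and $2^\Delta$.

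**A fan-out gadget** (cf. [12]). Let $v,w\in R_1$ and $a\in v\oplus w$ violate the condition in Definition 11. Choose $w'\in R_1$ with $a\in v\oplus w'\subseteq v\oplus w$ such that $v\oplus w'$ is minimal. Then $|v\oplus w'|\ge3$.

Fix the coordinates outside $v\oplus w'$ to their values in $v$. By minimality, $w'$ is the only remaining element that differs from $v$ at $a$. Use $a$ and two other coordinates of $v\oplus w'$ as terminals, and leave the rest free. Complement the terminals so that $w'$ reads $000$. The resulting function $P$ satisfies
$$P(0,0,0)\ge1,\qquad P(1,1,1)\ge1,\qquad P(0,y,y')=0\ \text{ unless }y=y'=0.$$

**A merging gadget.** Some vector $v\notin R_2$ satisfies all clauses with at most two literals that are valid on $R_2$. Choose a minimal set $U$ of coordinates such that $v|_U$ is not in the projection of $R_2$ onto $U$. Then $|U|\ge3$. By minimality, flipping any one coordinate of $v|_U$ gives an element of this projection.

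Use three coordinates of $U$ as terminals, fix the others in $U$ as in $v$, and leave the coordinates outside $U$ free. Complement the terminals so that $v$ reads $001$. The resulting function $Q$ satisfies
$$Q(0,0,1)=0,\qquad Q(0,0,0)\ge1,\qquad Q(1,0,1)\ge1,\qquad Q(0,1,1)\ge1.$$

**The chain.** Let $\mathsf N$ have the global function
$$\mathbf 1\{x_0=0\}\cdot\prod_{i=0}^{n-1}P(x_i,y_i,y_i')\,Q(y_i,y_i',x_{i+1})\cdot W^{x_n}.$$
Here $W=2^k$ is a constant to be chosen. The last factor is realized by a path of $k$ disequality nodes with non-zero values in $\{1,2\}$, ending in a free unary node. This graph has $O(n)$ edges and meets the conditions of Definition 15.

The zeros of $P$ and $Q$ propagate $x_0=0$ along the chain. So the local marginal polytope of the chain contains only the all-zero configuration, and
$$\log Z_{\mathrm B}(\mathsf N)=n\log\big(P(0,0,0)\,Q(0,0,0)\big).$$

Now soften only the first factor. By monotonicity, this gives a lower bound on $Z_{\mathrm B}(\mathsf N^{[\delta]})$. Put $s_i\triangleq2^{i-n}$ and choose the following consistent beliefs.

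1) The first node has $x_0=1$ with probability $s_0$, and the last node has $x_n=1$ with probability one.
2) The $i$-th copy of $P$ gives probability $s_i$ to $111$ and the rest to $000$.
3) The $i$-th copy of $Q$ gives probability $s_i$ to each of $101$ and $011$, and the rest to $000$.

The node entropies are non-negative. The edge entropies sum to at most $3\sum_{j\ge1}h(2^{-j})$, which is finite. Since $\sum_{i<n}s_i\le1$, the expected logarithms of the copies of $P$ and $Q$ fall short of their all-zero values by at most $3\Delta\log2$ in total. Therefore
$$\log\frac{Z_{\mathrm B}(\mathsf N^{[\delta]})}{Z_{\mathrm B}(\mathsf N)}\ge\log W-C-2^{-n}\log(1/\delta),$$
where $C$ does not depend on $W$ or $n$. Choose $W$ with $\log W\ge C+2$. The ratio of the two Bethe partition functions then exceeds two whenever $\log(1/\delta)\le2^n$. Hence $L(\mathsf N)\ge2^n$, and $L_\Gamma(m)=2^{\Omega(m)}$. ∎

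## References

[1] Y. Huang and P. O. Vontobel, "On the relationship between the global minimum of the Bethe free energy function of a factor graph and sum-product algorithm fixed points," long version of a paper in *Proc. IEEE Inf. Theory Workshop*, 2022.

[2] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2282–2312, 2005.

[3] M. Chertkov, V. Chernyak, and Y. Maximov, "Gauges, loops, and polynomials for partition functions of graphical models," arXiv:1811.04713.

[4] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, pp. 1866–1901, 2013.

[5] H. D. Pfister and P. O. Vontobel, "On the relevance of graph covers and zeta functions for the analysis of SPA decoding of cycle codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013, pp. 3000–3004.

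[6] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," arXiv:1905.09992.

[7] J. Shin, "The complexity of approximating a Bethe equilibrium," arXiv:1109.1724.

[8] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," arXiv:1711.02036.

[9] C. Franks and P. Reichenbach, "Barriers for recent methods in geodesic optimization," arXiv:2102.06652.

[10] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 4, 2015.

[11] V. Guruswami and Y. Zhou, "Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set," *Theory of Computing*, vol. 8, 2012.

[12] T. Feder, "Fanout limitations on constraint systems," *Theoret. Comput. Sci.*, vol. 255, 2001.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

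[14] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[15] G. Appa and B. Kotnyek, "A bidirected generalization of network matrices," *Networks*, vol. 47, 2006.

[16] A. V. Borovik, I. M. Gelfand, and N. White, *Coxeter Matroids*. Birkhäuser, 2003.
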